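# The hybrid semismooth quasi-Newton method with BFGS updates: failure of local convergence and a sharp rate

Claude

*Autonomous unpublished manuscript*

**Abstract** The hybrid method of Mannel and Rund approximates only the Hessian $A$ of the smooth part of a regularized nonsmooth objective. They prove local superlinear convergence for Broyden's update and also compute with the BFGS update. We show that the convergence theorem does not extend to BFGS. We study full steps on least-squares problems whose proximal map is affine near the solution and whose Hessian is compact, with infinite rank on the inactive subspace. Let $\lambda_1\ge\lambda_2$ be its largest eigenvalues on that subspace and let $\gamma$ be the regularization parameter.

For every such problem there are arbitrarily accurate initial data from which the method does not converge r-superlinearly. The initial operator is a singular positive semidefinite rank-one perturbation of $A$. If $\gamma/\lambda_1+\gamma/\lambda_2<1$, the error grows geometrically for as long as the proximal map stays affine. Conversely, every run that starts from a compact positive semidefinite operator and stays in the affine region has r-factor at most $\mu/\sqrt{2+\mu}$, where $\mu=\lambda_1/\gamma$. If $\lambda_1=\lambda_2$ and there is no nonsmooth term, this factor is attained, and local and global convergence are both equivalent to $\lambda_1<2\gamma$.

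Finally, we give a box-constrained control problem for the heat equation on which the method ends in a two-cycle. This happens for relatively open sets of arbitrarily accurate initial data, including positive definite operators.

**Keywords** Semismooth Newton methods · BFGS update · compact Hessian · worst-case rate · optimal control

**Mathematics Subject Classification (2020)** 49M15 · 65K10 · 90C48 · 90C53

## 1 Introduction

This paper concerns a Newton-type method for problems of the form

$$\min_{u\in U}\ \hat f(u)+\frac\gamma2\|u\|^2+\varphi(u),\tag{P}$$

with a Hilbert space $U$, a number $\gamma>0$, a smooth function $\hat f$ and a convex function $\varphi$. Mannel and Rund [9, 10] apply a semismooth Newton method to the optimality system of (P) and replace $\nabla^2\hat f$ by a quasi-Newton approximation $B_k$. For Broyden-like updates they obtain local q-linear convergence. It is q-superlinear if the initial Hessian error is compact [9, Theorems 1 and 2]. Their experiments also use the BFGS update, which preserves symmetry and positivity but is not covered by these theorems.

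We show that it cannot be covered, even for $\hat f(u)=\frac12\|Su-y_d\|^2$ with a linear operator $S$. The reason lies in the way the method splits the problem. Since the term $\gamma I$ is treated exactly, the update acts on $A=S^*S$ alone, and in PDE-constrained control this operator is typically compact. An error that removes all curvature in a high eigendirection of $A$ is therefore tiny in operator norm. One BFGS update can move this missing direction close to the plane of the two leading eigenvectors. There it keeps rotating and is never recovered.

Our results concern full steps under Assumption 1 below. In particular, the proximal map is affine near the solution. Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of $A$ on the inactive subspace, and put

$$\rho(\mu):=\frac{\mu}{\sqrt{2+\mu}}.$$

- **Lower bound (Theorem 1).** Every neighborhood of the solution and its Hessian contains initial data, with singular $B_0\succeq0$, for which the error is at least $c\,\rho(\lambda_2/\gamma)^k$ while the iterates stay in the affine region. It grows geometrically there if $\gamma/\lambda_1+\gamma/\lambda_2<1$.
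- **Upper bound (Theorem 2).** For every compact $B_0\succeq0$, however inaccurate, a run that stays in that region has r-factor at most $\rho(\lambda_1/\gamma)$. For $\lambda_1=\lambda_2$ the two bounds agree, so accurate initial data do not improve the worst case.
- **Cycling (Theorem 3).** On an instance of the model problem of [9], the method cycles for relatively open sets of arbitrarily accurate data. These sets contain positive definite $B_0$.

The classical local theory of BFGS [1] requires the approximated Hessian to be boundedly invertible. The structured theory of Dennis, Martínez and Tapia [3] scales the update with the full Hessian and thus concerns a different formula. For the role of compact initial errors in Hilbert space we refer to Griewank [4]; the initial error in Theorem 1 has rank one. The closest positive results that we know are finite-dimensional. Griewank and Toint [5] prove local superlinear convergence of partitioned updates, allowing singular element Hessians, under conditions on the initial matrices. Ouyang and Milzarek [11] prove superlinear convergence of a trust-region version of the hybrid BFGS method in $\mathbb R^n$ under a second-order condition on the smooth part. In these settings positive eigenvalues cannot accumulate at zero. A globalized structured L-BFGS method in Hilbert space is shown to converge linearly in [8]. The recent slow BFGS runs of Liu, Li and Wen [7] use nonquadratic objectives and are still q-superlinear.

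Section 2 provides notation and a trace inequality. Section 3 states the algorithm and proves the two bounds. Section 4 treats the heat equation, and Section 5 concludes.

## 2 Preliminaries

All spaces are real. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $U$, and $v\otimes v$ for the operator $v\,(v,\cdot)$. A self-adjoint operator $B$ is *positive definite* if $(Bv,v)>0$ for all $v\ne0$. The *r-factor* of $(u^k)$ with respect to $\bar u$ is $\limsup_k\|u^k-\bar u\|^{1/k}$, and it may exceed one. The proximal map of $\varphi/\gamma$ is denoted by $\operatorname{Prox}$.

For a compact operator $T\succeq0$ let $\Psi(T)$ be the sum of the numbers $\lambda-1$ over all eigenvalues $\lambda>1$ of $T$. By Ky Fan's maximum principle,

$$\Psi(T)=\max\{\operatorname{tr}P(T-I):\ P\text{ is an orthogonal projector of finite rank}\}.\tag{1}$$

We use $\Psi$ in the way that Byrd and Nocedal [2] use their trace–determinant function.

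**Lemma 1** *Let $T\succeq0$ be compact and let $T\sigma=0$ for a unit vector $\sigma$. For all $v$ and all $y$ with $\|y\|\le1$,*

$$\Psi(T+y\otimes y)\le\Psi(T+v\otimes v)-(\|v\|^2-1)^++\sqrt{1-(y,\sigma)^2}.$$

*Proof* Let $P$ attain the maximum in (1). Testing $T+v\otimes v$ with $P$ and with the projector onto $\operatorname{ran}P+\mathbb Rv$ gives

$$\Psi(T+v\otimes v)\ge\Psi(T)+(\|v\|^2-1)^+.$$

This settles the case $y=0$. Otherwise let $\hat y=y/\|y\|$. The operator $\hat y\otimes\hat y-\sigma\otimes\sigma$ has at most one positive eigenvalue, namely $(1-(\hat y,\sigma)^2)^{1/2}$. Hence (1) yields

$$\Psi(T+y\otimes y)\le\Psi(T+\hat y\otimes\hat y)\le\Psi(T+\sigma\otimes\sigma)+\sqrt{1-(y,\sigma)^2}.$$

Finally, $\Psi(T+\sigma\otimes\sigma)=\Psi(T)$ because $T\sigma=0$. ∎

## 3 Problem setting, algorithm, and worst-case rates

### 3.1 Setting and algorithm

Let $Y$ be a Hilbert space, $S\in\mathcal L(U,Y)$, $y_d\in Y$ and $\hat f(u)=\frac12\|Su-y_d\|_Y^2$. Let $\varphi$ be proper, convex and lower semicontinuous. Then (P) has a unique solution $\bar u$, and $\bar q:=-\nabla\hat f(\bar u)/\gamma$ is the unique root of

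$$H(q):=\nabla\hat f(\operatorname{Prox}(q))+\gamma q.$$

As in [9], this equation is posed in a Banach space $Q\hookrightarrow U$, and $\partial\operatorname{Prox}$ is a generalized derivative of $\operatorname{Prox}:Q\to U$. We put $A:=S^*S$.

**Assumption 1**

1) *$S$ is compact and $S^*\in\mathcal L(Y,Q)$.*
2) *There are $R\in(0,\infty]$ and an orthogonal projector $M$ in $U$ such that $\operatorname{Prox}(q)=\bar u+M(q-\bar q)$ and $\partial\operatorname{Prox}(q)=\{M\}$ on $\mathbb B_R:=\{q\in Q:\|q-\bar q\|_Q<R\}$.*
3) *The operator $\hat A:=MA|_{U_0}$ on $U_0:=\operatorname{ran}M$ has infinite rank.*

Condition 2) holds with $M=I$ and $R=\infty$ if $\varphi=0$. For box constraints it expresses uniform strict complementarity, and $U_0$ is the inactive subspace. We list the positive eigenvalues of $\hat A$ with multiplicity as $\lambda_1\ge\lambda_2\ge\dots$.

Let $\mathcal B$ be the set of all $B\in\mathcal L(U,Q)$ that are self-adjoint, positive semidefinite and compact as operators on $U$. It carries the metric of $\mathcal L(U,Q)$.

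**Algorithm 1: Hybrid method with BFGS update**

Given $(u^0,B_0)\in U\times\mathcal B$, set $q^0:=-\nabla\hat f(u^0)/\gamma$. For $k=0,1,2,\dots$:

1. Stop if $H(q^k)=0$. Otherwise choose $M_k\in\partial\operatorname{Prox}(q^k)$.
2. Set $q^{k+1}:=q^k-(B_kM_k+\gamma I)^{-1}H(q^k)$.
3. Set $u^{k+1}:=\operatorname{Prox}(q^{k+1})$ and $s_k:=u^{k+1}-u^k$.
4. Set
$$B_{k+1}:=B_k-\frac{B_ks_k\otimes B_ks_k}{(B_ks_k,s_k)}+\frac{As_k\otimes As_k}{(As_k,s_k)}.$$

A fraction whose denominator vanishes is omitted. This never occurs in the runs of Theorem 1. The update maps $\mathcal B$ into itself and gives $B_{k+1}s_k=As_k$.

*Remark 1* This is [9, Algorithm 1] with the formula (BFGS) of that paper. Its first line prints $\nabla f$ in place of $\nabla\hat f$; we follow the version used in the proof of [9, Theorem 1] and in [9, Algorithm 2].

For $B\in\mathcal B$ the operator $BM+\gamma I$ is block triangular on $U_0\oplus U_0^\perp$ with invertible diagonal blocks. Since $B$ maps into $Q$, it is also invertible on $Q$. In particular, Assumption 1 implies [9, Assumption 1].

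The *affine run* is the run obtained by using $q\mapsto\bar u+M(q-\bar q)$ and $M_k=M$ on all of $Q$. It produces the same $q^k$ as Algorithm 1 up to and including the first iterate outside $\mathbb B_R$. For the affine run put

$$z_k:=u^k-\bar u,\qquad \tilde z_k:=M(q^k-\bar q),\qquad \hat B_k:=MB_k|_{U_0}.$$

Then $\tilde z_k=z_k$ for $k\ge1$, whereas $\tilde z_0=-MAz_0/\gamma$. Step 2 and its projection onto $U_0$ read

$$\gamma(q^{k+1}-\bar q)=-A\tilde z_k-B_k(z_{k+1}-\tilde z_k),\tag{2}$$

$$(\hat B_k+\gamma I)z_{k+1}=(\hat B_k-\hat A)\tilde z_k.\tag{3}$$

Multiplying $z_0$ by $\delta>0$ multiplies all $z_k$ and $q^k-\bar q$ by $\delta$ and leaves the $B_k$ unchanged.

On $U_0$ we use the equivalent scalar product

$$\langle x,y\rangle:=(Gx,y),\qquad G:=\hat A+\gamma I,$$

with norm $|\cdot|$. Let $e_1,e_2,\dots$ be eigenvectors for $\lambda_1,\lambda_2,\dots$ that are orthonormal in this scalar product. We set

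$$\nu_i:=\gamma/\lambda_i,\qquad\tau:=\nu_1+\nu_2,$$

and denote by $\rho_-\le\rho_+$ the two numbers

$$(\nu_1+\tau\nu_2)^{-1/2}\qquad\text{and}\qquad(\nu_2+\tau\nu_1)^{-1/2}.$$

Both brackets lie between $\tau$ and $\tau^2$. Hence $\rho_\pm$ are both smaller than, equal to, or larger than one according as $\tau>1$, $\tau=1$ or $\tau<1$. Since $\rho(1/\nu)^{-2}=\nu+2\nu^2$, we also have

$$\rho(\lambda_2/\gamma)\le\rho_-\le\rho_+\le\rho(\lambda_1/\gamma).\tag{4}$$

### 3.2 Operators with a missing direction

Let $j\ge3$, $V:=\operatorname{span}\{e_1,e_2\}$ and $W:=V+\mathbb Re_j$. On $W$ define

$$\Gamma:=\gamma\hat A^{-1},\qquad D:=I+\Gamma,\qquad K:=D^{-1}.$$

Then $(Ax,y)=\langle Kx,y\rangle$ for $x,y\in W$. For $0\ne d\in W$ put

$$B(d):=S^*(I-\Pi_{SDd})S,$$

where $\Pi_\eta$ is the orthogonal projector in $Y$ onto $\mathbb R\eta$. The operator $B(d)$ belongs to $\mathcal B$ and depends only on the line $\mathbb Rd$. The difference $A-B(d)$ is positive semidefinite of rank one, and

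$$\|B(d)\|_{\mathcal L(U,Q)}\le L:=\|S^*\|_{\mathcal L(Y,Q)}\|S\|_{\mathcal L(U,Y)}.\tag{5}$$

**Lemma 2** *Suppose that $B_k=B(d)$ in an affine run.*

1) *The next error is $z_{k+1}=-\dfrac{\langle d,\tilde z_k\rangle}{\langle d,\Gamma d\rangle}\,d$.*
2) *If $0\ne s_k\in W$ and $d_+:=d-\dfrac{\langle d,s_k\rangle}{\langle Ks_k,s_k\rangle}Ks_k$ is nonzero, then both denominators in Step 4 are positive and $B_{k+1}=B(d_+)$.*

*Proof* **Proof of 1):** Since $\hat ADd=Gd$, we have $\hat B_k=\hat A-(Gd\otimes Gd)/\langle d,Dd\rangle$. Inserting $z_{k+1}=td$ into (3) gives $t\langle d,\Gamma d\rangle=-\langle d,\tilde z_k\rangle$.

**Proof of 2):** Put $\eta=SDd$ and $\sigma=Ss_k$. The operator $S$ is injective on $W$, and

$$SDd_+=\eta-\frac{(\eta,\sigma)_Y}{\|\sigma\|_Y^2}\,\sigma\ne0.$$

Thus $\eta$ and $\sigma$ are linearly independent, so the denominators $\|(I-\Pi_\eta)\sigma\|_Y^2$ and $\|\sigma\|_Y^2$ are positive. The update equals

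$$S^*\big(I-\Pi_\eta-\Pi_{(I-\Pi_\eta)\sigma}+\Pi_\sigma\big)S.$$

Both $\Pi_\eta+\Pi_{(I-\Pi_\eta)\sigma}$ and $\Pi_\sigma+\Pi_{SDd_+}$ are the projector onto $\operatorname{span}\{\eta,\sigma\}$. This proves the claim. ∎

For $k\ge1$, Lemma 2 describes an iteration on pairs $(z,d)$. Rescaling $z$ or $d$ only rescales the vectors of the next pair.

We first study this iteration in the plane $V$. Put

$$n(\theta):=\cos\theta\,e_1+\sin\theta\,e_2,\qquad\xi(\theta):=\langle n(\theta),\Gamma n(\theta)\rangle.$$

Let $(z,d)=(n(\theta_-),n(\theta))$ with $0<\theta-\theta_-<\pi/2$. Then $z_+=-r\,n(\theta)$ with $r=\cos(\theta-\theta_-)/\xi(\theta)$. The vector $d_+$ is orthogonal to $s=-r\,n(\theta)-n(\theta_-)$. Therefore $d_+=a\,n(\theta_+)$, where

$$\theta_+=F(\theta_-,\theta):=\theta+\arctan\frac{1+1/\xi(\theta)}{\tan(\theta-\theta_-)},\qquad a=\frac{\langle n(\theta),Dn(\theta_+)\rangle}{\langle n(\theta_+),Dn(\theta_+)\rangle}.\tag{6}$$

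The formula for $a$ follows from $\langle Ks,Dn(\theta_+)\rangle=0$.

The next proof finds an invariant curve of (6) by exchanging the roots of a symmetric biquadratic. This device is familiar from Poncelet's theorem and from the maps of Quispel, Roberts and Thompson [12].

**Lemma 3** *There are angles $0=\theta_1<\theta_2<\dots$ with the following properties.*

1) *$\theta_{k+1}=F(\theta_{k-1},\theta_k)$ for $k\ge2$.*
2) *The differences $\theta_{k+1}-\theta_k$ lie in a compact subset of $(0,\pi/2)$, and $\inf_k|\langle n(\theta_k),Dn(\theta_{k+1})\rangle|>0$.*
3) *The numbers $r_k:=\cos(\theta_{k+1}-\theta_k)/\xi(\theta_{k+1})$ satisfy $c\rho_-^k\le r_1\cdots r_k\le C\rho_+^k$ with constants $c,C>0$.*

*Proof* For $x,y\in V$ define

$$N(x,y):=\nu_1\nu_2\det(x,y)^2-\langle x,Dy\rangle\,\langle x,(\tau I-\Gamma)y\rangle,$$

where the determinant refers to the basis $e_1,e_2$. This function is symmetric and is quadratic in each argument.

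Fix $\theta$ and write $n=n(\theta)$, $n^\perp=n(\theta+\pi/2)$, $\xi=\xi(\theta)$, $\xi'=\tau-\xi$ and $\zeta=\langle n,\Gamma n^\perp\rangle$. Since $\xi\xi'-\zeta^2=\nu_1\nu_2$, we obtain

$$N(n,n+tn^\perp)=\xi\xi'\,t^2+\zeta(1+\xi-\xi')\,t-(1+\xi)\xi'.\tag{7}$$

This polynomial has roots $t_-(\theta)<0<t_+(\theta)$. They are continuous and periodic in $\theta$, and $t_+t_-=-(1+1/\xi)$. Define $\theta_1=0$ and $\theta_{k+1}:=\theta_k+\arctan t_+(\theta_k)$.

**Proof of 1) and 2):** By construction, $N(n(\theta_k),n(\theta_{k+1}))=0$. The symmetry of $N$ gives $t_-(\theta_k)=-\tan(\theta_k-\theta_{k-1})$ for $k\ge2$. The formula for $t_+t_-$ now yields 1). The first claim of 2) follows from continuity and periodicity of $t_+$. The second follows from $N=0$, because the determinants stay away from zero.

**Proof of 3):** Let $P_k:=\xi(\theta_k)(r_1\cdots r_{k-1})^2$. Then

$$\frac{P_k}{P_{k+1}}=\frac{\xi(\theta_k)\,\xi(\theta_{k+1})}{\cos^2(\theta_{k+1}-\theta_k)}.$$

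For $k\ge2$, evaluate the above quantities at $\theta=\theta_k$ and put $\Lambda:=\tau\xi+\xi'$. Using (7) to eliminate $t_\pm^2$, we find

$$\frac{P_{k-1}}{P_{k+1}}=\prod_\pm\xi\,(\xi+2\zeta t_\pm+\xi't_\pm^2)=\prod_\pm\big(\Lambda+(\tau-1)\zeta t_\pm\big).$$

We apply Vieta's formulas and the identity

$$\Lambda(1+\xi-\xi')+(\tau-1)(1+\xi)\xi'=\xi(\tau+\Lambda).$$

Together with $\zeta^2=\xi\xi'-\nu_1\nu_2$ and $(\tau-1)\xi=\Lambda-\tau$, they give

$$\frac{P_{k-1}}{P_{k+1}}=\Lambda^2-(\tau-1)(\tau+\Lambda)\frac{\zeta^2}{\xi'}=\tau^2+(\tau-1)\nu_1\nu_2\,\frac{\tau+\Lambda}{\xi'}.$$

Since $\tau+\Lambda=\tau+\tau^2-(\tau-1)\xi'$, the last expression is monotone in $\xi'\in[\nu_1,\nu_2]$. At the endpoints $\zeta=0$, so its values there are $(\nu_1+\tau\nu_2)^2$ and $(\nu_2+\tau\nu_1)^2$. Consequently $\rho_-^4\le P_{k+1}/P_{k-1}\le\rho_+^4$, which proves 3). ∎

The planar orbit does not start with an accurate operator. We connect it to one through a high eigenvector $e_j$. The argument uses the implicit function theorem in a sequence space, as in Irwin's proof of the stable manifold theorem [6].

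**Lemma 4** *Let Assumption 1 hold and let $\varepsilon>0$. There are $j\ge3$ and an infinite affine run with the following properties.*

1) *$B_k=B(d_k)$ with $d_k\in W$ for all $k\ge0$, and all denominators in Step 4 are positive.*
2) *$\|B_0-A\|_{\mathcal L(U,Q)}<\varepsilon$.*
3) *All $z_k$ are nonzero. For some $c_*>0$ and a sequence $o_k\to0$ in $W$,*
$$z_k=(-1)^{k-1}c_*\,r_1\cdots r_{k-1}\,\big(n(\theta_k)+o_k\big),\qquad k\ge1.$$

*Proof* **Step 1: Coordinates.** Let $\kappa:=\lambda_j/(\lambda_j+\gamma)$, so that $Ke_j=\kappa e_j$ and $\kappa\to0$ as $j\to\infty$. We represent the pair

$$z=n(\theta_-)+xe_j,\qquad d=n(\theta)+\kappa\omega e_j$$

by $w=(\theta_-,\theta,x,\omega)$. Lemma 2 gives $z_+=-rd$ and $s=s_V+s_ee_j$, where

$$r=\frac{\cos(\theta-\theta_-)+\kappa x\omega}{\xi(\theta)+\kappa(1-\kappa)\omega^2},\qquad s_V=-r\,n(\theta)-n(\theta_-),\qquad s_e=-x-\kappa r\omega.$$

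It also gives

$$d_+=n(\theta)-\ell Ks_V+\kappa(\omega-\ell s_e)e_j,\qquad \ell=\frac{\langle n(\theta),s_V\rangle+\kappa\omega s_e}{\langle Ks_V,s_V\rangle+\kappa s_e^2}.$$

Write $n(\theta)-\ell Ks_V=a\,n(\theta_+)$ with $\theta_+$ close to $F(\theta_-,\theta)$. Up to rescaling, the next pair has the coordinates

$$\Phi_\kappa(w):=\big(\theta,\ \theta_+,\ \kappa\omega,\ (\omega-\ell s_e)/a\big).$$

These formulas make sense for all real $\kappa$ near zero. If $\kappa=0$, or if $x=\omega=0$, then $r$, $\ell$, $a$ and $\theta_+$ take their planar values, which depend only on $(\theta_-,\theta)$. In particular,

$$\Phi_0(w)=\big(\theta,\ F(\theta_-,\theta),\ 0,\ (\omega+\ell x)/a\big).$$

Let $\ell_k$ and $a_k$ be the planar values at $(\theta_k,\theta_{k+1})$. For any fixed $x\ne0$, the points

$$\bar w_1:=(\theta_1,\theta_2,x,-\ell_1x),\qquad\bar w_k:=(\theta_k,\theta_{k+1},0,0)\quad(k\ge2)$$

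form an orbit of $\Phi_0$. By Lemma 3, part 2), and periodicity, $(w,\kappa)\mapsto\Phi_\kappa(w)$ is smooth on balls of a common radius about the points $(\bar w_k,0)$. On these balls $r>0$, $a\ne0$, and the derivatives of each order are bounded uniformly in $k$.

**Step 2: Continuation to $\kappa>0$.** For $\vartheta\in(0,1)$ let $\mathcal X$ be the Banach space of sequences $(h_k)_{k\ge1}$ in $\mathbb R^4$ with norm $\sup_k\vartheta^{-k}|h_k|$. Let $\mathcal X_0$ be the subspace in which the third component of $h_1$ vanishes. Define

$$\mathcal G(h,\kappa)_k:=\bar w_{k+1}+h_{k+1}-\Phi_\kappa(\bar w_k+h_k).$$

For $k\ge2$ we have $\Phi_\kappa(\bar w_k)=\bar w_{k+1}$ for every small $\kappa$. With the uniform derivative bounds, this shows that $\mathcal G$ is continuously differentiable from a neighborhood of zero in $\mathcal X_0\times\mathbb R$ to $\mathcal X$. Moreover, $\mathcal G(0,0)=0$.

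A recursion $h_{k+1}-J_kh_k=f_k$ with $\vartheta\sup_k\|J_k^{-1}\|<1$ has exactly one solution in the weighted space, because $h_k=J_k^{-1}(h_{k+1}-f_k)$ defines a contraction. We apply this to the triangular system $\partial_h\mathcal G(0,0)h=f$.

- The first two components form such a recursion. Here $J_k$ is the Jacobian of $(\theta_-,\theta)\mapsto(\theta,F)$. Its determinant $-\partial_{\theta_-}F$ stays away from zero by (6) and Lemma 3.
- The third components satisfy $h^{(3)}_1=0$ and $h^{(3)}_{k+1}=f^{(3)}_k$.
- Once these are known, the fourth components form such a recursion with $J_k=1/a_k$, and $(a_k)$ is bounded.

Hence $\partial_h\mathcal G(0,0)$ is an isomorphism if $\vartheta$ is small. For all large $j$, the implicit function theorem provides an orbit $w_k=\bar w_k+h_k$ of $\Phi_\kappa$, with $h\to0$ in $\mathcal X_0$ as $j\to\infty$.

Let $(z_1,d_1)$ be the pair represented by $w_1$, and generate $(z_k,d_k)$ by Lemma 2. The factors $r$ along this orbit are positive and equal $r_k(1+O(\vartheta^k))$. This gives the formula in 3).

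**Step 3: Initial data.** We set

$$d_0:=z_1,\qquad b:=\frac{\langle z_1,Dd_1\rangle}{\langle d_1,Dd_1\rangle},\qquad p:=D(z_1-bd_1),\qquad z_0:=z_1-tp,$$

with $t$ to be determined. Since $\tilde z_0=-\Gamma^{-1}z_0$, Lemma 2 shows that the first iteration from $(\bar u+z_0,B(d_0))$ produces $z_1$ if

$$t\,\langle\Gamma^{-1}z_1,p\rangle=\langle\Gamma^{-1}z_1,z_1\rangle-\langle\Gamma z_1,z_1\rangle.\tag{8}$$

In that case $s_0=tp$. From $\langle d_1,p\rangle=0$ we get $\langle z_1,p\rangle=\langle Kp,p\rangle$, so the updated direction is $z_1-Kp=bd_1$. It therefore suffices that $b$, $\langle\Gamma^{-1}z_1,p\rangle$ and the right-hand side of (8) are nonzero.

For fixed $x\ne0$, the right-hand side tends to $-\infty$ as $j\to\infty$. Put $n_2=n(\theta_2)$ and

$$b_0=\frac{\langle e_1,Dn_2\rangle}{\langle n_2,Dn_2\rangle},\qquad p_0=D(e_1-b_0n_2).$$

Using $\Gamma^{-1}D=I+\Gamma^{-1}$, we obtain

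$$\lim_{j\to\infty}b=b_0+O(x^2),\qquad\lim_{j\to\infty}\langle\Gamma^{-1}z_1,p\rangle=\nu_1^{-1}\langle e_1,p_0\rangle+O(x^2).$$

Lemma 3 gives $b_0\ne0$. The vector $p_0\in V$ is nonzero and orthogonal to $n_2$, so it is not orthogonal to $e_1$. We fix $x\ne0$ so small that both limits are nonzero. Then 1) and 3) hold for all large $j$.

**Step 4: Accuracy of $B_0$.** Let $\eta_j$ be the unit vector in the direction of $SDz_1$. Then

$$\|B_0-A\|_{\mathcal L(U,Q)}\le\|S^*\|_{\mathcal L(Y,Q)}\,\|S^*\eta_j\|.$$

The vector $SDz_1$ is the sum of a bounded term and $x\kappa^{-1/2}(\kappa^{-1/2}Se_j)$. As $j$ varies, the vectors $\kappa^{-1/2}Se_j$ are orthonormal in $Y$. Hence $\eta_j\rightharpoonup0$, and compactness of $S^*:Y\to U$ yields $\|S^*\eta_j\|\to0$. This proves 2) for large $j$. ∎

### 3.3 A lower bound for accurate initial data

**Theorem 1** *Let Assumption 1 hold and let $\varepsilon>0$. There are $z_0\in U$, constants $c,C>0$, and a singular $B_0\in\mathcal B$ with*

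$$\operatorname{rank}(B_0-A)=1,\qquad\|B_0-A\|_{\mathcal L(U,Q)}<\varepsilon,$$

*such that the following holds for every $\delta>0$. As long as $q^0,\dots,q^k\in\mathbb B_R$, the run of Algorithm 1 from $(\bar u+\delta z_0,B_0)$ has not stopped, has met only positive denominators, and satisfies*

$$\|u^k-\bar u\|\ge c\,\delta\rho_-^k,\qquad c\,\delta\rho_-^k\le\|q^k-\bar q\|_Q\le C\delta\rho_+^k.\tag{9}$$

*In particular, with $\tau=\gamma/\lambda_1+\gamma/\lambda_2$:*

1) *If $\tau>1$ and $\delta$ is small, then $(u^k)$ and $(q^k)$ converge r-linearly but not r-superlinearly.*
2) *If $\tau=1$ and $\delta$ is small, they remain bounded and stay at a positive distance from the solution.*
3) *If $\tau<1$ and $R<\infty$, then $(q^k)$ leaves $\mathbb B_R$ for every $\delta>0$. If $\tau<1$ and $R=\infty$, then $\|u^k-\bar u\|\to\infty$ at a geometric rate.*

*Proof* Take the affine run of Lemma 4. By Lemma 3, $|z_k|$ lies between positive multiples of $\rho_-^k$ and $\rho_+^k$. The lower bound for $\|q^k-\bar q\|_Q$ follows from $M(q^k-\bar q)=\tilde z_k\ne0$ and $Q\hookrightarrow U$. The upper bound follows from (2) and (5). Scaling by $\delta$ gives (9).

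If $\tau\ge1$, then $\rho_+\le1$, and the run stays in $\mathbb B_R$ whenever $C\delta<R$. The three assertions now follow from the position of $\rho_\pm$ relative to one. ∎

*Remark 2* For small $\varepsilon$ and $\delta$, these data satisfy all hypotheses of [9, Theorem 1]. With Broyden's update the method therefore converges q-superlinearly from them, or terminates.

*Remark 3* If $\varphi=0$, the construction only involves $e_1$, $e_2$ and $e_j$. It thus carries over to every spectral truncation of (P) that contains these vectors. For $\tau\le1$, the truncations have no radius of local convergence in $U\times\mathcal B$ that is uniform in their dimension.

### 3.4 An upper bound for arbitrary initial data

**Theorem 2** *Let Assumption 1 hold and let $(u^0,B_0)\in U\times\mathcal B$. If Algorithm 1 generates an infinite sequence $(q^k)\subset\mathbb B_R$, then*

$$\limsup_{k\to\infty}\|u^k-\bar u\|^{1/k}\le\rho(\lambda_1/\gamma).$$

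*Proof* We work in $U_0$ with indices $k\ge1$ and abbreviate $\rho=\rho(\lambda_1/\gamma)$. The operator $\hat B_{k+1}$ is the BFGS update of $\hat B_k$ for the pair $(s_k,\hat As_k)$. With $b_k:=\hat B_ks_k$, equation (3) gives

$$(\hat B_k+\gamma I)s_k=-Gz_k,\qquad Gz_{k+1}=\hat As_k-b_k.\tag{10}$$

If $z_k=0$, then $q^{k+1}=\bar q$ by (2) and (3), and the run stops. Hence all $z_k$ and $s_k$ are nonzero. Below, $C$ denotes constants that depend only on $\lambda_1$ and $\gamma$. From (10) we obtain

$$\|s_k\|+|z_{k+1}|\le C|z_k|,\qquad(b_k,s_k)\le C|z_k|^2.\tag{11}$$

Put $p_{k+1}:=-\langle z_{k+1},z_k\rangle$. For $k\ge2$, symmetry and the secant equation yield $\langle z_{k+1},s_{k-1}\rangle=(s_k,(\hat A-\hat B_k)s_{k-1})=0$. That is,

$$\langle z_{k+1},z_{k-1}\rangle=-p_{k+1}.\tag{12}$$

Fix $0<\eta<\min\{1,\gamma\}$, let $A_\eta:=\hat A+\eta I$, and define

$$\chi_k:=\left(\frac{(A_\eta^{-1}b_k,b_k)}{(b_k,s_k)}-1\right)^+,\qquad\epsilon_k:=\left(\frac{\eta\|s_k\|^2}{(A_\eta s_k,s_k)}\right)^{1/2}\le1,$$

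with $\chi_k=0$ if $b_k=0$. The number $\chi_k$ measures how much $\hat B_k$ overestimates the curvature.

**Step 1: The total overestimation.** The operators $T_k:=A_\eta^{-1/2}\hat B_kA_\eta^{-1/2}$ are compact. Put

$$v=\frac{A_\eta^{-1/2}b_k}{(b_k,s_k)^{1/2}},\qquad y=\frac{A_\eta^{-1/2}\hat As_k}{(\hat As_k,s_k)^{1/2}},\qquad\sigma=\frac{A_\eta^{1/2}s_k}{\|A_\eta^{1/2}s_k\|},$$

where a vector with vanishing denominator is set to zero. Then $T:=T_k-v\otimes v\succeq0$, $T\sigma=0$ and $T_{k+1}=T+y\otimes y$. Also $\|y\|\le1$ and $(y,\sigma)^2=1-\epsilon_k^2$. Lemma 1 gives $\Psi(T_{k+1})\le\Psi(T_k)-\chi_k+\epsilon_k$, whence

$$\sum_{k=1}^n\chi_k\le\Psi(T_1)+\sum_{k=1}^n\epsilon_k.\tag{13}$$

**Step 2: A two-step estimate.** Let $h:=A_\eta s_k-b_k=Gz_{k+1}+\eta s_k$. Then

$$(A_\eta^{-1}h,h)-(h,s_k)=(A_\eta^{-1}b_k,b_k)-(b_k,s_k)\le\chi_k\,(b_k,s_k).$$

We have $A_\eta^{-1}\succeq\frac{\lambda_1+\gamma}{\lambda_1+\eta}G^{-1}$. By (11), up to errors of at most $C\eta|z_k|^2$, the number $(G^{-1}h,h)$ equals $|z_{k+1}|^2$, and $(h,s_k)$ equals $|z_{k+1}|^2+p_{k+1}$. It follows that

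$$\nu_1|z_{k+1}|^2\le p_{k+1}+C(\chi_k+\eta)|z_k|^2.\tag{14}$$

Set $\beta=\rho^2$ and $\alpha=2\nu_1\beta$. Then $(\alpha+\beta)\nu_1=1$ and $2\alpha\beta\nu_1=\alpha^2$. For $k\ge2$, equation (12) gives

$$\begin{aligned}0&\le|z_{k+1}+\alpha z_k+\beta z_{k-1}|^2\\&=|z_{k+1}|^2+\alpha^2|z_k|^2+\beta^2|z_{k-1}|^2-2(\alpha+\beta)p_{k+1}-2\alpha\beta p_k.\end{aligned}$$

We insert (14) for $p_{k+1}$ and $p_k$. The terms $\alpha^2|z_k|^2$ cancel, and with (11) we arrive at

$$|z_{k+1}|^2\le\big(\rho^4+C(\chi_k+\chi_{k-1}+\eta)\big)|z_{k-1}|^2.$$

Thus there is $C_1\ge1$, independent of $\eta$, such that

$$E_k:=\log\frac{|z_{k+1}|}{\rho^2|z_{k-1}|}\le C_1(\chi_k+\chi_{k-1}+\eta),\qquad k\ge2.\tag{15}$$

**Step 3: Steps with little curvature.** Call $k\ge2$ *flat* if $\epsilon_k>\eta^{1/4}$, that is, if $\|A_\eta^{1/2}s_k\|<\eta^{1/4}\|s_k\|$. The definition of $\chi_k$ and the Cauchy–Schwarz inequality give

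$$\|A_\eta^{-1/2}b_k\|\le(1+\chi_k)\|A_\eta^{1/2}s_k\|.$$

For flat $k$, equations (10) and (11) therefore yield $|z_{k+1}|\le C(1+\chi_k)\eta^{1/4}|z_{k-1}|$. If $\eta$ is small enough, this implies

$$E_k\le\chi_k-2C_1\qquad\text{for all flat }k.\tag{16}$$

**Step 4: Summation.** Let $m_n$ be the number of flat indices in $\{2,\dots,n\}$. Then $\sum_{k=1}^n\epsilon_k\le1+m_n+n\eta^{1/4}$. Combining (13), (15) and (16), we find

$$\sum_{k=2}^nE_k\le2C_1\sum_{k=1}^n\chi_k+C_1n\eta-2C_1m_n\le2C_1\big(\Psi(T_1)+1\big)+3C_1n\eta^{1/4}.$$

The left-hand side equals

$$\log\frac{|z_{n+1}|\,|z_n|}{\rho^{2(n-1)}|z_2|\,|z_1|}.$$

Since $|z_{n+1}|^2\le C|z_{n+1}||z_n|$, the r-factor is at most $\rho\exp(\frac32C_1\eta^{1/4})$. Letting $\eta\to0$ completes the proof. ∎

**Corollary 1** *Let Assumption 1 hold with $R=\infty$. For $\varepsilon\in(0,\infty]$ let $\rho^*(\varepsilon)$ be the supremum of the r-factors of $(u^k)$ over all infinite runs with $B_0\in\mathcal B$, $\|u^0-\bar u\|<\varepsilon$ and $\|B_0-A\|_{\mathcal L(U,Q)}<\varepsilon$. Then*

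$$\rho(\lambda_2/\gamma)\le\rho_-\le\rho^*(\varepsilon)\le\rho(\lambda_1/\gamma).$$

*If $\lambda_1=\lambda_2$, then $\rho^*(\varepsilon)=\rho(\lambda_1/\gamma)$ for every $\varepsilon$, and the supremum is attained. In this case the following are equivalent.*

1) *Every run from some neighborhood of $(\bar u,A)$ in $U\times\mathcal B$ terminates or satisfies $u^k\to\bar u$.*
2) *Every run from $U\times\mathcal B$ terminates or satisfies $u^k\to\bar u$.*
3) *$\lambda_1<2\gamma$.*

*Proof* The claims about $\rho^*$ follow from (4) and Theorems 1 and 2. Since $\rho(\mu)<1$ exactly for $\mu<2$, statement 3) implies 2), and 2) implies 1). If $\lambda_1=\lambda_2\ge2\gamma$, then $\tau\le1$, and Theorem 1 excludes 1). ∎

## 4 Application to optimal control of the heat equation

### 4.1 The model problem

Problem (OCP) of [9] controls the heat equation through a source $\sum_{i=1}^Ng_i(x)u_i(t)$. It has pointwise bounds in $L^\infty(0,T)^N$ and an optional $L^1$ term. We take zero initial state and equal control costs $\alpha$. Then it has the form (P) with

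$$U=L^2(0,T)^N,\qquad Q=C([0,T])^N,\qquad Y=L^2((0,T)\times\Omega_{\rm obs}),\qquad\gamma=\alpha,$$

where $Q$ carries the maximum norm. The weighted scalar product used in [9] divides $A$, $B_k$ and $H$ by $\alpha$ and leaves the iterates unchanged.

Condition 1) of Assumption 1 holds for every such problem. The regularity of the adjoint state gives $S^*\in\mathcal L(Y,Q)$, cf. the proof of [9, Lemma 5]. Moreover, a bounded operator from $Y$ into $C([0,T])^N$ is Hilbert–Schmidt as an operator into $U$.

*Remark 4* The experiment in [9, Section 6.1] uses $T=1$, $\Omega_{\rm obs}=\Omega=(-1,1)^2$, Neumann conditions, and one control acting on half of $\Omega$. Integrating the state equation over $\Omega$ gives

$$\|(Su)(t)\|_{L^2(\Omega)}\ge\Big|\int_0^tu(r)\,dr\Big|.$$

Suppose that the bounds and the $L^1$ term are removed. Comparison with the Volterra operator shows $\lambda_j\ge4/((2j-1)\pi)^2$, so $\tau\le\frac52\pi^2\alpha$. For the default value $\alpha=0.01$ of [9] we get $\tau<1/4$ and $\rho_->2$. Thus the error of Algorithm 1 can grow faster than $2^k$ from arbitrarily accurate data. This does not conflict with the computations in [9], which have active bounds, a line search and other initial operators.

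### 4.2 Cycling from positive definite initial operators

The operator $B_0$ in Theorem 1 is singular and carefully tuned. With box constraints neither property is needed. A finite phase of growth can carry the iterates into the familiar two-cycle of an undamped Newton method between opposite bounds.

**Theorem 3** *There is an instance of (OCP) in [9] that satisfies Assumption 1 and has the following property. For every $\varepsilon>0$ the set*

$$\{(u^0,B_0)\in U\times\mathcal B:\ \|u^0-\bar u\|<\varepsilon,\ \|B_0-A\|_{\mathcal L(U,Q)}<\varepsilon\}$$

*has a nonempty relatively open subset from which the controls of Algorithm 1 eventually alternate between two nonoptimal points. This subset contains pairs in which $B_0$ is positive definite and $B_0-A$ has rank one.*

*Proof* **The instance.** Let $\Omega=\Omega_{\rm obs}=(0,\pi)^2$ with Dirichlet conditions, $T=2$ and $N=2$, without an $L^1$ term. Take

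$$g_1=\tfrac2\pi\sin x_1\sin2x_2,\qquad g_2=\tfrac2\pi\sin2x_1\sin x_2.$$

These are orthonormal eigenfunctions of $-\Delta$ for the eigenvalue $5$. Hence $A$ is injective and acts on each component as the integral operator $\mathcal K$ with kernel

$$\int_{\max\{t,t'\}}^2e^{-5(2r-t-t')}\,dr.$$

This kernel is continuous and strictly positive on $[0,1]^2$. By Jentzsch's theorem, the largest eigenvalue $\lambda$ of the compression of $\mathcal K$ to $L^2(0,1)$ has an eigenfunction $\psi$ that is continuous and strictly positive on $[0,1]$. We extend $\psi$ by zero, set $\alpha:=\lambda/7$, and scale $\psi$ so that

$$12L\|\psi\|_{L^2}<\alpha,\tag{17}$$

with $L$ from (5). For $i=1,2$ the bounds are

$$|u_i|\le\psi\ \text{ on }[0,1],\qquad1\le u_i\le2\ \text{ on }(1,2].$$

Let both components of $\bar u$ be the characteristic function of $(1,2]$, and put $y_d:=S\bar u$. Then $\nabla\hat f(\bar u)=0$ and $\operatorname{Prox}(0)=\bar u$. So $\bar u$ is the solution and $\bar q=0$.

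We use the generalized derivative of [9, Lemma 4]. On the open set

$$\mathcal O:=\{q\in Q:\ |q_i|<\psi\text{ on }[0,1],\ \ q_i<1\text{ on }[1,2],\ \ i=1,2\}$$

the proximal map is affine, and $M$ is multiplication by the characteristic function of $[0,1]$. Assumption 1 holds with $\lambda_1=\lambda_2=7\gamma$. We take $e_1$ and $e_2$ to be positive multiples of $(\psi,0)$ and $(0,\psi)$.

**The cycle.** For $\sigma\in\{-1,1\}^2$ consider the open set

$$\mathcal T_\sigma:=\{q\in Q:\ \sigma_iq_i>\psi\text{ on }[0,1],\ \ q_i<1\text{ on }[1,2],\ \ i=1,2\}.$$

If $q^k\in\mathcal T_\sigma$, then $\operatorname{Prox}(q^k)=\bar u+\sigma\psi$ and $M_k=0$. Whatever $B_k$ is, Step 2 gives $q^{k+1}=-A(\sigma\psi)/\alpha$. This function equals $-7\sigma\psi$ on $[0,1]$, and its $Q$-norm is less than one by (17). Hence $q^{k+1}\in\mathcal T_{-\sigma}$, and from then on the controls alternate between $\bar u\pm\sigma\psi$.

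**Reaching the cycle.** In Lemma 3 we now have $t_+=\sqrt8$. Therefore $r_k=7/3$ and

$$\theta_{k+1}-\theta_k=\frac\pi2-\arcsin\frac13.$$

Since $0<\arcsin\frac13<\frac\pi6$, infinitely many $\theta_m$ lie in $[\pi/6,\pi/3]$ modulo $\pi/2$. For these $m$, both $|\cos\theta_m|$ and $|\sin\theta_m|$ are at least $1/2$.

Take the affine run of Lemma 4, scaled by $\delta$. The elements of $W$ are continuous on $[0,1]$, and $q^k=z_k$ there for $k\ge1$. Hence there is $c>0$ such that, uniformly in $t\in[0,1]$,

$$q^k(t)=(-1)^{k-1}\delta c\,(7/3)^k\,\psi(t)\,\big[(\cos\theta_k,\sin\theta_k)+o(1)\big]\qquad(k\to\infty).$$

For an index $m$ as above choose $\delta$ by $\delta c\,(7/3)^m=11/5$. As $m\to\infty$ we have $\delta\to0$ and, on $[0,1]$,

$$\max_{0\le k<m}|q^k_i|\le\big(\tfrac{33}{35}+o(1)\big)\psi,\qquad|q^m_i|\ge\big(\tfrac{11}{10}-o(1)\big)\psi.$$

For large $m$ we also have $\|\tilde z_k\|\le3\|\psi\|_{L^2}$ for all $k\le m$. By (2), (5) and (17), this gives $\|q^k\|_Q<1$ for $1\le k\le m$. The same bound holds for $q^0=O(\delta)$.

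Fix such a large $m$ for which, in addition, $\|u^0-\bar u\|<\varepsilon$. Then

$$q^0,\dots,q^{m-1}\in\mathcal O,\qquad q^m\in\mathcal T_\sigma\ \text{ for some }\sigma.\tag{18}$$

The affine run and the true run agree up to $q^m$, so the true run cycles.

**Openness.** All denominators in this affine run are positive. Thus $q^0,\dots,q^m$ depend continuously on $(u^0,B_0)$ near the constructed pair, and (18) persists in a neighborhood of it. For small $\vartheta>0$ this neighborhood contains

$$\big(u^0,\ (1-\vartheta)B_0+\vartheta A\big).$$

The operator in this pair differs from $A$ by rank one. It dominates $\vartheta A$ and is therefore positive definite. ∎

*Remark 5* If $B_0$ is positive definite in this example, then all $B_k$ are positive definite, and the curvature condition $(As_k,s_k)>0$ holds at every step. The curvature test in the implementation of [9] therefore never intervenes. For small $\varepsilon$, Broyden's update converges or terminates from every pair in Theorem 3, by [9, Theorem 2].

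## 5 Conclusions

The local convergence theorems of [9] become false when Broyden's update is replaced by BFGS, already for linear-quadratic control of the heat equation. Under Assumption 1 with a globally affine proximal map, the worst-case r-factor of the full-step method lies between $\rho(\lambda_2/\gamma)$ and $\rho(\lambda_1/\gamma)$, however accurate the initial data are. For $\lambda_1=\lambda_2$ this determines both the factor and the threshold for convergence.

Two questions remain open. For $\lambda_1>\lambda_2$ we have not decided convergence in the range where $\lambda_1\ge2\gamma$ and $\gamma/\lambda_1+\gamma/\lambda_2>1$. For $\varphi=0$ we have not shown divergence from a positive definite $B_0$. Our results also make no claim about globalized or limited-memory variants.
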